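# Adaptive Bases Can Reverse the Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the actor-critic algorithm of Di Castro and Mannor, in which the critic's basis is tuned more slowly than the actor. Its limit was stated to be a local maximum of the average reward. We construct problems with Gibbs policies on which it converges almost surely, from every initial condition, to the *worst* policy. The critic is exact in the limit, and freezing the basis can give a nearly optimal policy. We then determine what remains of the guarantee. With $K_s$ basis parameters, the Hessians that occur at stable exact limits are, up to scale, precisely the nonsingular symmetric matrices with an even number of positive eigenvalues, each of multiplicity at most $K_s$. The $j$-th largest eigenvalue is $O(1/j)$, and one basis parameter attains this order.

## 1 Introduction

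Actor-Critic (AC) methods solve Markov Decision Processes (MDPs) with two coupled learners. The critic estimates the value function, usually as a linear combination of basis functions, and the actor follows the resulting estimate of the policy gradient. A poor basis biases this estimate. Convergence is therefore guaranteed only to a neighborhood of the stationary points, whose size depends on the approximation error [3].

Di Castro and Mannor [5] proposed learning the basis on a third, slowest time scale. Their argument is modular: the AC algorithm converges for each frozen basis, and the slow recursion improves the basis. They state that the resulting algorithm, adaptive basis temporal difference learning (ABTD), converges to a local maximum of the average reward [5, Section 4.1]. They also suggest that adaptation is unlikely to do harm.

We examine this guarantee in its most favorable setting, where adaptation removes the approximation error completely. It fails there in the strongest way. The slow time scale can perform gradient *descent* on an essentially arbitrary reward landscape, although the faster time scales converge globally for every frozen basis. Only a parity condition, a multiplicity condition and a $1/j$ bound on curvature survive, and we show that all three are sharp.

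Two lines of work are closest to ours. The first concerns critics that are slower than the actor. Bhatnagar et al. [2] proved near-optimality for a tabular algorithm of this kind. Panda and Bhatnagar [12] treated linear critics, with limiting actors described as local maxima of a perturbed objective. We ask what the limit says about the true objective once the critic's error has vanished. The second line is in control theory. A washout filter feeds back the difference between a signal and a slow copy of it, which changes the stability of equilibria without moving them, subject to an odd-number limitation [8]. A related determinant condition governs slow integral control [10]. The error of a slow basis acts as such a filter, and our determinant and pole placement arguments come from that theory. Our contribution is their realization by ABTD, the global reversal, and the sharp description of the limits.

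Other ways of adapting an AC basis appear in [14], and spurious attractors of learning in games appear in [9]. The divergence of nonlinear TD [16] is a different phenomenon, since policy evaluation is stable in all our examples.

Section 2 gives the framework and Section 3 states the results. Section 4 contains the proofs, Section 5 works out a four-state example, and Section 6 concludes.

## 2 Preliminaries

This section fixes notation, recalls the algorithm, and defines stability on several time scales.

### 2.1 The Framework

An MDP has a finite state set $\mathcal X$, a finite action set, and a reward $g(x)$. A policy $\mu_\theta(u|x)$, with $\theta\in\mathbb R^{K_\theta}$, induces a transition matrix $P_\theta$. Its stationary distribution is the diagonal of $D_\theta$, and $\mathrm E_\theta$ is expectation over a stationary transition $(x,u,x')$.

The average reward is $\eta(\theta)=\mathrm E_\theta[g(x)]$. The value function solves $J_\theta=g-\eta+P_\theta J_\theta$ and is defined up to a constant. With $\psi=\nabla_\theta\log\mu_\theta(u|x)$, the policy gradient formula [3] is
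$$\nabla\eta=\mathrm E_\theta\big[\psi\,(g(x)-\eta+J_\theta(x')-J_\theta(x))\big].\tag{1}$$
A policy is *Gibbs* if $\mu_\theta(u|x)$ is proportional to the exponential of a linear function of $\theta$.

The critic is $\phi(x,s)^\top r$, or $\Phi_sr$ in vector form. Here $r\in\mathbb R^{K_r}$ holds the weights and $s\in\mathbb R^{K_s}$ parameterizes the basis.

**Assumption 1.** The functions $\mu_\theta>0$ and $\phi$ are smooth in their parameters, and $P_\theta$ is irreducible. The constraint sets $\Theta$ and $S$ are compact and convex.

Notational comment: $C$ denotes a positive constant that may change from line to line. A matrix is *Hurwitz* if its eigenvalues have negative real parts, and *hyperbolic* if none has zero real part.

### 2.2 Actor-Critic with an Adaptive Basis

**Algorithm 2 (ABTD [5]).** Draw $u_n\sim\mu_{\theta_n}(\cdot|x_n)$ and observe $x_{n+1}$. Set $\phi_n=\phi(x_n,s_n)$ and $d_n=g(x_n)-\hat\eta_n+(\phi(x_{n+1},s_n)-\phi_n)^\top r_n$. Update
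$$\begin{aligned}
\hat\eta_{n+1}&=\hat\eta_n+\alpha^{(3)}_n(g(x_n)-\hat\eta_n), &
r_{n+1}&=r_n+\alpha^{(3)}_nd_n\phi_n,\\
\theta_{n+1}&=\Pi_\Theta\big[\theta_n+\alpha^{(2)}_nd_n\psi_n\big], &
s_{n+1}&=\Pi_S\big[s_n+\alpha^{(1)}_nd_n\nabla_s(\phi_n^\top r_n)\big],
\end{aligned}$$
where $\Pi$ is Euclidean projection. *Freezing* the basis means omitting the last update.

**Assumption 3.** $\alpha_n^{(i)}=\beta_i(n+n_0)^{-p_i}$, where $\beta_i>0$, $n_0\ge1$ and $\frac12<p_3<p_2<p_1<1$.

### 2.3 Stability on Multiple Time Scales

Collect the iterates in $z$, with blocks $z^{(3)}=w=(\hat\eta,r)$, $z^{(2)}=\theta$ and $z^{(1)}=s$. Before projection, the update is
$$z_n^+=z_n+A_nG(z_n,x_n,u_n,x_{n+1}),$$
where $A_n$ multiplies block $i$ by $\alpha_n^{(i)}$. The mean field is $F(z)=\mathrm E_\theta[G]$. We write its blocks as $F^{(i)}$, or by variable as $F^\eta,F^r,F^\theta,F^s$.

Let $z^*$ be a zero of $F$ with $\theta^*$ and $s^*$ interior. Three matrices describe the time scales near $z^*$, each defined when the preceding ones are invertible.

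- $M_3=\partial_wF^{(3)}$. Let $w(\theta,s)$ be the local solution of $F^{(3)}=0$.
- $M_2$ is the Jacobian of $\theta\mapsto F^\theta(w(\theta,s^*),\theta,s^*)$. Let $\theta(s)$ be the local solution of $F^\theta(w(\theta,s),\theta,s)=0$.
- $M_1$ is the Jacobian of $s\mapsto F^s(w(\theta(s),s),\theta(s),s)$.

We call $z^*$ *stable* if all three are Hurwitz, and *unstable* if all three are hyperbolic but not all are Hurwitz. We call it *noisy* if no function $\ell^\top G(z^*,x,u,x')$ with $\ell\ne0$ has the form $\nu(x)-\nu(x')$ on all possible transitions. These notions govern the actual iterates.

**Proposition 4.** *Suppose Assumptions 1 and 3 hold.*

*(a) A stable point $z^*$ has a neighborhood from which $\Pr(z_n\to z^*)\to1$ as $n_0\to\infty$.*

*(b) If $z^*$ is unstable and noisy, then $\Pr(z_n\to z^*)=0$ from every initial condition.*

Part (b) adapts the avoidance theorems of [4, 13] to three time scales with Markov noise. Both parts are proved in Section 4.2.

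We also use the inertia theorem [11]. A real matrix $M$ is hyperbolic if and only if $MR+RM^\top\succ0$ for some symmetric $R$. In that case $M$ has as many eigenvalues in the right half-plane as $R$ has positive eigenvalues.

## 3 Main Results

We first isolate the limits at which approximation error plays no role, and then describe how bad they can be. Assumptions 1 and 3 are in force throughout.

### 3.1 Exact Points

An interior zero $z^*$ of $F$ is *exact* if two conditions hold.

- **(E1)** Near $\theta^*$ there are smooth maps $\bar r,\bar s$, taking the values $r^*,s^*$ at $\theta^*$, such that $\Phi_{\bar s(\theta)}\bar r(\theta)=J_\theta$ up to a constant.
- **(E2)** The columns of the Jacobian $\Psi$ of $(r,s)\mapsto\Phi_sr$ at $z^*$, together with the constant vector, are linearly independent.

By (1), $\nabla\eta(\theta^*)=0$ at an exact point. We write $H=\nabla^2\eta(\theta^*)$.

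**Lemma 5.** *At an exact point $M_3$ is Hurwitz. There are matrices $U\in\mathbb R^{K_\theta\times K_s}$, $V\in\mathbb R^{K_s\times K_\theta}$ and $\Gamma$, with $\Gamma+\Gamma^\top\succ0$, such that*
$$M_2=H-UV,\qquad M_1=-\Gamma(I+VM_2^{-1}U).\tag{2}$$
*The second formula assumes that $M_2$ is invertible. If the step sizes of the actor and the basis are exchanged, the three matrices become $M_3$, $-\Gamma$ and $H$.*

*Proof.* We have $F^\eta=\eta-\hat\eta$ and $(F^r,F^s)=\Psi^\top D(g-\hat\eta+(P-I)\Phi_sr)$. The last bracket vanishes at $z^*$, so the Jacobian of $(F^r,F^s)$ in $(r,s)$ is $-\Psi^\top D(I-P)\Psi$. Since $v^\top D(I-P)v=\frac12\mathrm E(v(x')-v(x))^2$, (E2) makes its symmetric part negative definite. This property passes to the $r$-block and to its Schur complement, which we call $-\Gamma$. In particular, the block triangular matrix $M_3$ is Hurwitz.

Let $\bar F(\theta,s)=F(w(\theta,s),\theta,s)$, so that $\partial_s\bar F^s=-\Gamma$. Put $U=\partial_s\bar F^\theta$ and $V=\partial_\theta\bar s$. By (E1) and (1),
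$$\bar F^\theta(\theta,\bar s(\theta))=\nabla\eta(\theta),\qquad \bar F^s(\theta,\bar s(\theta))=0.$$
Differentiating shows that $(\bar F^\theta,\bar F^s)$ has Jacobian $\begin{pmatrix}H-UV&U\\ \Gamma V&-\Gamma\end{pmatrix}$. Its two Schur complements give the claims. ∎

Thus, if the basis is faster than the actor, the stable exact points are precisely the nondegenerate local maxima. ABTD uses the opposite order.

### 3.2 Reversal of the Policy Gradient

Let $m(\theta)=\varepsilon^{-1}\tanh(\varepsilon\theta)$, coordinatewise. For small $\varepsilon$ this map is close to the identity on bounded sets.

**Theorem 6.** *Let $K_\theta$ be even. Let $f$ be a polynomial on $\mathbb R^{K_\theta}$ such that $\mathcal K=\{f\le1\}$ is nonempty, compact and convex. Suppose its critical points in $\mathcal K$ are nondegenerate and satisfy $f<1$. For every sufficiently small $\varepsilon$ there are an MDP, a Gibbs policy, constraint sets, and a basis with $K_r=1$ and $K_s=K_\theta$, with the following properties.*

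1. *The average reward is a positive multiple of $f(m(\theta))$. Every $J_\theta$ equals $\phi(\cdot,s)$ for some $s\in\mathbb R^{K_s}$.*
2. *There is a linear bijection $\bar m:S\to\mathcal K$ such that, with the basis frozen at $s$, $m(\theta_n)\to\bar m(s)$ w.p. 1 from every initial condition.*
3. *From every initial condition, ABTD converges w.p. 1 to an exact point that is a strict local **minimum** of $\eta$.*

In the next statement, $\bar\eta$ is $\eta$ rescaled affinely to have range $[0,1]$ on $\Theta$.

**Corollary 7.** *For every $\epsilon\in(0,\frac12)$ there is such an instance with eight states and $K_\theta=K_s=2$ for which, w.p. 1 and from every initial condition:*

- *ABTD satisfies $\bar\eta(\theta_n)\to0$, and its critic is exact in the limit.*
- *Every frozen basis $s\ne0$ gives $\lim\bar\eta(\theta_n)>0$, and every frozen basis on the boundary of $S$ gives $\lim\bar\eta(\theta_n)\ge1-\epsilon$.*

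*The set $S$ contains the exact basis of every policy in $\Theta$ with $\bar\eta\le1-2\epsilon$. Moreover, Assumption 3 may be replaced by any nonincreasing step sizes with $\sum_n\alpha_n^{(i)}=\infty$, $\sum_n(\alpha_n^{(i)})^2<\infty$ and $\alpha_n^{(i)}/\alpha_n^{(i+1)}\to0$.*

These instances meet the assumptions of [5]. Gibbs policies have bounded $\psi$ and $\nabla\psi$. The basis function is nonconstant in $x$ and affine in $s$, hence bounded and Lipschitz on $S$, the only place where it is evaluated.

### 3.3 The Possible Limits

**Theorem 8.** *For a symmetric matrix $H$ and an integer $k\ge1$, the following are equivalent.*

1. *A positive multiple of $H$ is the Hessian at a stable exact point of some instance with $K_s=k$.*
2. *$H$ is nonsingular, it has an even number of positive eigenvalues counted with multiplicity, and each positive eigenvalue has multiplicity at most $k$.*

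*When they hold, the instance can have a Gibbs policy, $K_r=1$ and $2^{k+1}$ states.*

By Proposition 4, every Hessian satisfying (2) occurs, up to scale, at a limit reached with probability arbitrarily close to one. A noisy exact point with hyperbolic $M_1,M_2$ that violates (2) is reached with probability zero. Neither fact depends on the constraint sets. For stable exact points, the guarantee of [5] is therefore true when $K_\theta=1$ and false for every $K_\theta\ge2$, already with one basis parameter.

### 3.4 Curvature at the Limit

A limit can have many ascent directions, but they cannot all be steep. Let $\lambda_j(H)$ be the $j$-th largest eigenvalue of $H$.

**Theorem 9.** *At a stable exact point, suppose that $|\psi|\le B_\psi$ and $\max_x|J(x)|\le B_J$, and that $v^\top D(I-P)v\ge\gamma\operatorname{Var}_D(v)$ for all $v$. Then, with an absolute constant $C$,*
$$\lambda_j(H)\le\frac{C\,B_\psi^2B_J}{\gamma^2\,j}\qquad\text{for all }j.$$
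*Conversely, let $K_\theta$ be any multiple of four. There is a four-state instance with $K_r=K_s=1$ that has a stable exact point satisfying*
$$\lambda_j(H)\ge\frac1{144\,j}\qquad\text{for all }j\le K_\theta/4.$$
*In it, $B_\psi$, $B_J$, $1/\gamma$ and the operator norm of $\nabla\psi$ are bounded by absolute constants.*

## 4 Analysis

We first treat the noise, then introduce one family of MDPs that supplies all the examples, and finally prove the three theorems. Let $\mathcal F_n$ denote the history up to $(z_n,x_n)$.

### 4.1 Two Lemmas on the Iterates

Following [1], let $\nu(z,\cdot)$ be the centered solution of the Poisson equation $\nu-P_\theta\nu=\mathrm E[G\,|\,x]-F(z)$. It is smooth in $z$, and
$$G(z,x,u,x')=F(z)+\xi(z,x,u,x')+\nu(z,x)-\nu(z,x'),\tag{3}$$
where $\xi_{n+1}=\xi(z_n,x_n,u_n,x_{n+1})$ is a martingale difference.

**Lemma 10.** *Let $v$ be smooth. Until $z_n$ leaves a given compact set,*
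$$v(z_n^+)=v(z_n)+\nabla v(z_n)^\top A_nF(z_n)+e_n.$$
*The stopped series $\sum e_n$ converges w.p. 1. Its largest absolute partial sum tends to zero in probability as $n_0\to\infty$.*

*Proof.* Use Taylor's formula and (3), and put $t_n=\nabla v(z_n)^\top A_n\nu(z_n,x_n)$. Since $|z_{n+1}-z_n|\le C\alpha_n^{(3)}$,
$$e_n=\nabla v(z_n)^\top A_n\xi_{n+1}+t_n-t_{n+1}+O\big((\alpha_n^{(3)})^2+\|A_n-A_{n+1}\|\big).$$
The first terms form a martingale with variance at most $C\sum(\alpha_n^{(3)})^2$. The middle terms telescope, with $|t_n|\le C\alpha_n^{(3)}$, and the remainder is summable. Martingale convergence and Doob's inequality finish the proof. ∎

**Lemma 11.** *Let $v_n$ and $h_n$ be bounded, with $v_{n+1}\le v_n+\alpha_nh_n+e_n$. Suppose that $0<\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum e_n$ converges.*

*(a) If eventually $h_n\le-1/C$ whenever $v_n\in[t,t']$, where $t<t'$, then $v_n$ upcrosses $[t,t']$ finitely often.*

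*(b) If eventually $h_n\le-1/C$ whenever $v_n\ge t$, then $\limsup v_n\le t$.*

*Proof.* Consider a late upcrossing, from the last time $j$ below $t$ to the first time $l$ above $t'$. It gives $t'-t\le C\alpha_j+\sum_{n=j}^{l-1}e_n$, which is impossible for large $j$. In (b), $v_n<t$ infinitely often, since otherwise $v_n\to-\infty$. Apply (a) to every $t'>t$. ∎

### 4.2 Attained and Avoided Points

*Proof of Proposition 4.* Use the local coordinates
$$y^{(3)}=w-w(\theta,s),\qquad y^{(2)}=\theta-\theta(s),\qquad y^{(1)}=s-s^*.$$
By the definition of the $M_i$,
$$F^{(i)}=M_iy^{(i)}+O\Big(|y||y^{(i)}|+\sum_{l>i}|y^{(l)}|\Big).$$
Also, $y^{(i)}-z^{(i)}$ depends only on slower blocks. Hence block $i$ of $(\partial_zy)A_nF$ equals
$$\alpha_n^{(i)}(M_i+o(1))y^{(i)}+\sum_{l\ne i}O\big(\alpha_n^{(\min(i,l))}|y^{(l)}|\big)\tag{4}$$
as $z\to z^*$ and $n+n_0\to\infty$. For $l\ne i$,
$$\alpha_n^{(\min(i,l))}=o\Big(\sqrt{\alpha_n^{(i)}\alpha_n^{(l)}}\Big).\tag{5}$$

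**Part (a).** Choose $Q_i\succ0$ with $Q_iM_i+M_i^\top Q_i=-I$, and let $v=\sum_iy^{(i)\top}Q_iy^{(i)}$. By (4) and (5), for small $t$ and large $n_0$,
$$\nabla v^\top A_nF\le-\tfrac12\sum_i\alpha_n^{(i)}|y^{(i)}|^2\le-\alpha_n^{(1)}v/C\qquad\text{on }\{v\le2t\}.$$
The projections are inactive on this set. Suppose $v(z_0)\le t$. By Lemma 10, with probability tending to one all partial sums of $e_n$ are below $t$. The iterates then never leave the set, and Lemma 11(b) gives $v(z_n)\to0$.

**Part (b).** Suppose convergence has positive probability. Put $z^*=0$ and fix a small ball $\mathcal B$ around it. For a large deterministic $n_1$, the event
$$\Omega=\{z_n\in\mathcal B\text{ for all }n\ge n_1,\ z_n\to0\}$$
has positive probability. Condition on a history up to $n_1$ for which this remains true, and stop updating $z_n$ if it leaves $\mathcal B$. This does not change $\Omega$, and it makes the martingale differences $\xi_n$ bounded.

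Let $M=\partial_zF(0)$ and $\hat z_n=z_n+A_n\nu(z_n,x_n)$. On $\Omega$, (3) gives
$$\hat z_{n+1}=\hat z_n+A_n(M\hat z_n+\xi_{n+1}+\rho_n),\qquad|\rho_n|\le C(\alpha_n^{(3)}+|\hat z_n|^2).\tag{6}$$
Let $Y=\partial_zy(0)$ and $L_n=YA_nMY^{-1}$. The blocks of $L_ny$ have the form (4).

*Step 1: $\sum|\rho_n|^2<\infty$ on $\Omega$.* Fix $p\in(\frac14,p_3/2)$. Define $\zeta_{n_1}=0$ and $\zeta_{n+1}=(I-A_n)\zeta_n+A_n\xi_{n+1}$. Each coordinate of $\zeta_n$ is a weighted sum of bounded martingale differences. The sum of its squared weights obeys $t_{n+1}=(1-\alpha_n^{(i)})^2t_n+(\alpha_n^{(i)})^2$, so it is $O(\alpha_n^{(i)})$. Azuma's inequality and the Borel–Cantelli lemma give $\zeta_n=O(n^{-p})$ w.p. 1.

On $\Omega$, the sequence $y_n=Y(\hat z_n-\zeta_n)$ therefore tends to zero and satisfies
$$y^{(i)}_{n+1}=y^{(i)}_n+\alpha_n^{(i)}(M_iy_n^{(i)}+h_n^{(i)}),\qquad|h_n^{(i)}|\le C\sum_{l>i}|y_n^{(l)}|+o(1)|y_n|+O(n^{-p}).$$
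Since $1/n=o(\alpha_n^{(1)})$, the bounded sequence $\tilde y_n=\min(n,T)^py_n$ satisfies the same relations, with inputs $\tilde h_n^{(i)}$ and with $O(1)$ in place of $O(n^{-p})$, uniformly in $T$. For large $n_2$, hyperbolicity gives
$$\sup_{n\ge n_2}|\tilde y_n^{(i)}|\le C\Big(|\tilde y_{n_2}^{(i)}|+\sup_{n\ge n_2}|\tilde h_n^{(i)}|\Big).$$
Indeed, in suitable norms $I+\alpha M_i$ contracts its stable subspace by $1-\alpha/C$ and expands its unstable subspace by $1+\alpha/C$. An unstable component above the stated bound would grow without limit.

Apply this bound for $i=3,2,1$ in turn, with $n_2$ large enough to absorb the $o(1)$ terms. The result bounds $\tilde y_n$ uniformly in $T$. Thus $\hat z_n=O(n^{-p})$, and the claim follows because $4p>1$.

*Step 2: a linear relation that the noise must satisfy.* By the inertia theorem, choose symmetric $R_i$ with $M_iR_i+R_iM_i^\top\succ0$. The block diagonal matrix $R$ formed from them has a positive eigenvalue. By (4) and (5), every solution of $\ell_n=(I+L_n)^\top\ell_{n+1}$ satisfies
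$$\ell_n^\top R\ell_n-\ell_{n+1}^\top R\ell_{n+1}\ge C^{-1}\sum_i\alpha_n^{(i)}|\ell_{n+1}^{(i)}|^2,\qquad n\ge n_1.\tag{7}$$
Start from a vector with $\ell_T^\top R\ell_T>0$, solve backwards, and normalize so that $|\ell_{n_1}|=1$. The matrices $I+L_n$ are invertible. A subsequential limit as $T\to\infty$ is therefore a deterministic, nowhere zero solution with $\ell_n^\top R\ell_n\ge0$ for all $n$.

For this solution the right side of (7) is summable. Hence $\liminf|\ell_n|=0$, and the nonzero vectors $q_n=A_nY^\top\ell_{n+1}$ are square summable. They vary slowly, because
$$q_{n-1}=A_{n-1}(A_n^{-1}+M^\top)q_n=(I+o(1))q_n.$$
By (6), the increment of $\ell_n^\top Y\hat z_n$ on $\Omega$ is $q_n^\top(\xi_{n+1}+\rho_n)$. Put $\tau_n^2=\sum_{j\ge n}|q_j|^2$. Summing the increments, and using Step 1 with Cauchy–Schwarz, gives
$$Z_n:=\tau_n^{-1}\Big(\ell_n^\top Y\hat z_n+\sum_{j\ge n}q_j^\top\xi_{j+1}\Big)\to0\qquad\text{w.p. 1 on }\Omega.\tag{8}$$

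*Step 3: the noise violates (8).* Since $z^*$ is noisy, the possible values of $\xi(z^*,\cdot)$ span the whole space. So for each $q$, some transition satisfies $|q^\top\xi|\ge|q|/C$ throughout a neighborhood of $z^*$. By irreducibility, this transition occurs within any $|\mathcal X|$ consecutive steps with conditional probability at least $1/C$.

Write $Z_n=a_n+X_n$, where $X_n=\tau_n^{-1}\sum_{j\ge n}q_j^\top\xi_{j+1}$ and $a_n$ is $\mathcal F_n$-measurable. The preceding observation and the slow variation of $q_j$ give $\mathrm E[X_n^2|\mathcal F_n]\ge1/C$. Azuma's inequality gives $\mathrm E[X_n^4|\mathcal F_n]\le C$. Thus
$$\mathrm E[Z_n^2|\mathcal F_n]\ge a_n^2+1/C,\qquad \mathrm E[Z_n^4|\mathcal F_n]\le8a_n^4+C.$$
The Paley–Zygmund inequality yields $\Pr(Z_n^2\ge c_0\,|\,\mathcal F_n)\ge c_0$ for a constant $c_0>0$. Since $\Pr(\Omega|\mathcal F_n)\to1_\Omega$ in $L^1$,
$$\liminf_n\Pr(\Omega\cap\{Z_n^2\ge c_0\})\ge c_0\Pr(\Omega)>0.$$
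This contradicts (8). ∎

### 4.3 A Family of MDPs

Fix $\gamma_1,\dots,\gamma_k\in\{1,2\}$. The states are $x=(b,c)$, with $b=\pm1$ and $c_i=\pm\sqrt{\gamma_i}$. The reward and the single basis function are
$$g(x)=b,\qquad\phi(x,s)=b+s^\top c.$$
Let $\eta(\theta)\in\mathbb R$ and $a(\theta),\sigma(\theta)\in\mathbb R^k$ be smooth. Suppose that under $P_\theta$ the coordinates of $x'$ are independent given $x$, with
$$\mathrm E[b'|x]=\eta+\sigma^\top(c-a),\qquad\mathrm E[c'|x]=a.\tag{9}$$

**Lemma 12.** *The average reward is $\eta$, and $J_\theta=\phi(\cdot,\sigma(\theta))$. With $\Sigma=\operatorname{diag}(\gamma_i-a_i^2)$,*
$$\begin{aligned}
F^r&=(\eta-\hat\eta)(\eta+s^\top a)+(1-r)(1-\eta^2)+r\,s^\top\Sigma(\sigma-s),\\
F^\theta&=r\,[\nabla\eta+(\partial_\theta a)^\top(s-\sigma)],\\
F^s&=r\,[(\eta-\hat\eta)a+r\,\Sigma(\sigma-s)].
\end{aligned}\tag{10}$$
*If $\nabla\eta(\theta^*)=0$, and $\theta^*$ and $\sigma(\theta^*)$ are interior, then $(\eta(\theta^*),1,\theta^*,\sigma(\theta^*))$ is exact. There $U=(\partial_\theta a)^\top$, $V=\partial_\theta\sigma$ and $\Gamma=\Sigma$.*

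*Proof.* The vector $c'$ is independent of $(x,b')$. So in stationarity $b$ and $c$ are independent, with means $\eta$ and $a$, and $c$ has covariance $\Sigma$. By (9),
$$\mathrm E[d|x]=(\eta-\hat\eta)+(1-r)(b-\eta)+r(\sigma-s)^\top(c-a).$$
This vanishes at $(\hat\eta,r,s)=(\eta,1,\sigma)$, which identifies $J_\theta$. Multiplying by $\phi$ or by $rc$ and averaging gives $F^r$ and $F^s$.

Next, $\mathrm E[\psi d|x]=r\nabla_\theta[\eta+\sigma^\top(c-a)+s^\top a]$, and averaging over $c$ gives $F^\theta$. The functions $1,\phi,c_1,\dots,c_k$ are linearly independent, so (E2) holds. The three matrices are read from (10). ∎

**Lemma 13.** *Let $\eta_0,a_0,\sigma_0$ be polynomial maps and let $\varepsilon>0$. For every sufficiently small $\delta>0$, some MDP with a Gibbs policy realizes (9) with*
$$\eta=\delta^2\eta_0(m(\theta)),\qquad a=\delta a_0(m(\theta)),\qquad\sigma=\delta\sigma_0(m(\theta)).$$
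*All its exact points are noisy.*

*Proof.* Regard $h=\eta-\sigma^\top a$, $a$ and $\sigma$ as polynomials in $m$, of degree at most $L\ge1$. An action is an array of vectors $u^{i,l}\in\{\pm1/\varepsilon\}^{K_\theta}$, where $0\le i\le k$ and $1\le l\le L$. Let
$$\mu_\theta(u|x)\propto\exp\Big(\varepsilon^2\theta^\top\sum_{i,l}u^{i,l}\Big).$$
The vectors are then independent, each with mean $m(\theta)$.

For a polynomial $q$, form $q^{[i]}(u)$ by replacing each monomial $m_{j_1}\cdots m_{j_l}$ with $u^{i,1}_{j_1}\cdots u^{i,l}_{j_l}$. Its mean is $q(m(\theta))$. Given $(x,u)$, draw the coordinates of $x'$ independently, with mean $h^{[0]}+c^\top\sigma^{[0]}$ for $b'$ and mean $a_i^{[i]}$ for $c_i'$. For small $\delta$ these means lie in $(-1,1)$, so every triple $(x,u,x')$ is possible. Different coordinates use independent parts of $u$, which gives (9).

Now suppose that, at an exact point,
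$$\ell_\eta(g-\eta)+d\,(\ell_r\phi+\ell_s^\top c+\ell_\theta^\top\psi)=\nu(x)-\nu(x')$$
for some function $\nu$. For each $x$ there is an $x'$ with $d\ne0$, because flipping $b'$ changes $d$ by $2$. Varying $u$ then shows that $\ell_\theta=0$.

Since $g-\eta=d+J(x)-J(x')$, the function $d\,(\ell_\eta+\ell_r\phi+\ell_s^\top c)$ has the form $\tilde\nu(x)-\tilde\nu(x')$. Its mean given $x$ is zero, so $\tilde\nu$ is harmonic and hence constant. Thus $\ell_\eta+\ell_r\phi+\ell_s^\top c\equiv0$, and $\ell=0$. ∎

### 4.4 Convergence of ABTD to a Minimum

*Proof of Theorem 6.* **The instance.** Let $B$, $W$ and $\Gamma_0$ be block diagonal, each with $K_\theta/2$ copies of the respective block
$$\begin{pmatrix}7&-12\\5&-8\end{pmatrix},\qquad\begin{pmatrix}1&6\\1&5\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&2\end{pmatrix}.$$
The first block has trace $-1$ and determinant $4$, so $B$ is Hurwitz. Direct multiplication gives the identity behind the reversal:
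$$B^{-1}W\Gamma_0W^{-1}=\operatorname{diag}(1,\tfrac12,\dots,1,\tfrac12)\succ0.\tag{11}$$
Fix any $\kappa\in(0,1]$. Apply Lemma 13 with $\operatorname{diag}(\gamma_i)=\Gamma_0$ and
$$\eta_0=\kappa f(m),\qquad a_0=W^\top m,\qquad\sigma_0=W^{-1}(\kappa\nabla f(m)-Bm).$$
Part 1 follows from Lemma 12.

Set $\bar m(s)=-B^{-1}Ws/\delta$ and $S=\bar m^{-1}(\mathcal K)$. Let $\Lambda=\partial_\theta m$, which is diagonal. Substituting in (10) gives
$$F^\theta=r\delta^2\Lambda B\,(m-\bar m(s)),\qquad\sigma-s=\delta W^{-1}\big[\kappa\nabla f(m)-B(m-\bar m(s))\big].\tag{12}$$

Choose $Q\succ0$ with $QB+B^\top Q=-2I$, and let $\Theta=\{\theta^\top Q\theta\le\rho\}$. Take $\rho$ so large that $\mathcal K\subset\{\theta^\top Q\theta\le\rho/4\}$, and that $\theta^\top QB(\theta-\bar m)\le-2$ whenever $\theta^\top Q\theta\ge\rho/2$ and $\bar m\in\mathcal K$. The set $\Theta$ depends only on $\mathcal K$.

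As $\varepsilon\to0$, we have $m(\theta)\to\theta$ and $\Lambda\to I$ uniformly on $\Theta$. So for small $\varepsilon$, the set $m^{-1}(\mathcal K)$ lies in the interior of $\Theta$, and on $\Theta\times S$,
$$\theta^\top Q\Lambda B(m-\bar m)\le-1\ \text{ if }\theta^\top Q\theta\ge\rho/2,\qquad y^\top Q\Lambda^2By\le-\tfrac12|y|^2\ \text{ for all }y.\tag{13}$$
Finally take $\delta$ small. On $\Theta\times S$ we have $a,\sigma,s=O(\delta)$.

**Boundedness.** The iterate $\hat\eta_n$ is bounded, since its update is eventually a convex combination with $\pm1$. We have $|\phi_n|=1+O(\delta)$ and $\mathrm E[\phi(x_{n+1},s_n)|\mathcal F_n]=O(\delta)$. Hence
$$\operatorname{sign}(r_n)\,\mathrm E[d_n\phi_n|\mathcal F_n]\le C_1-|r_n|/2$$
for a constant $C_1$. For $v(r)=\max(|r|-2C_1,0)^2$, it follows that
$$\mathrm E[v(r_{n+1})|\mathcal F_n]\le v(r_n)+C(\alpha_n^{(3)})^2(1+v(r_n)).$$
By the Robbins–Siegmund theorem [15], $r_n$ is bounded w.p. 1. Exhausting the space by compact sets, we may now use Lemmas 10 and 11 along the whole trajectory.

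**The iterates $\hat\eta_n$ and $r_n$.** Changes in $\theta$ and $s$, including projections, are $o(\alpha_n^{(3)})$. For $v=(\hat\eta-\eta(\theta))^2$, Lemma 11(b) applies with $h_n=-2v_n+o(1)$. So $\hat\eta_n-\eta(\theta_n)\to0$.

When $\hat\eta=\eta$, (10) reads $F^r=-\omega\,(r-r^\circ)$, where $\omega$ and $r^\circ$ are smooth functions of $(\theta,s)$, both equal to $1+O(\delta^2)$. The same argument with $v=(r-r^\circ)^2$ gives $r_n-r^\circ(\theta_n,s_n)\to0$. In particular, eventually $r_n\ge\frac12$.

**The iterate $\theta_n$.** Projection does not increase $\theta^\top Q\theta$. By (12), the first inequality in (13), and Lemma 11(b), $\limsup\theta_n^\top Q\theta_n\le\rho/2$. So $\Pi_\Theta$ is eventually inactive.

Now take $v=(m-\bar m)^\top Q(m-\bar m)$. The second inequality in (13) gives $h_n\le-v_n/C+o(1)$ on the time scale $\alpha^{(2)}_n$. Hence $m(\theta_n)-\bar m(s_n)\to0$. The argument so far also applies to a frozen basis, which proves part 2.

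**The iterate $s_n$.** Put $\bar m_n=\bar m(s_n)$. By (10) and (12), its mean update direction is $-N(\bar m_n)\nabla f(\bar m_n)+o(1)$, where
$$N=\kappa\,(r^\circ)^2B^{-1}W\Sigma W^{-1}$$
is evaluated at $m=\bar m$. Since $\Sigma=\Gamma_0+O(\delta^2)$, (11) gives $N+N^\top\succeq I/C$. The slow time scale thus descends $f$.

Projection onto $S$ does not increase $f(\bar m(s))$, so Lemma 10 yields
$$f(\bar m_{n+1})\le f(\bar m_n)+\alpha_n^{(1)}\big(-|\nabla f(\bar m_n)|^2/C+o(1)\big)+e_n.\tag{14}$$
There are finitely many critical points in $\mathcal K$. Applying Lemma 11(a) to intervals free of their values shows that $f(\bar m_n)$ converges.

Suppose a limit point of $\bar m_n$ is not critical. Since $|\bar m_{n+1}-\bar m_n|\le C\alpha_n^{(1)}$, there are arbitrarily late time intervals on which both $\sum\alpha_n^{(1)}$ and $|\nabla f(\bar m_n)|$ are bounded away from zero. By (14), $f$ falls by a fixed amount on each, which contradicts its convergence. The set of limit points is therefore finite. It is also connected, so $\bar m_n$ converges to a critical point $m^*$. By (12) and Lemma 12, $z_n$ converges to the corresponding exact point.

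**The type of the limit.** At this point $M_2=\delta^2\Lambda B\Lambda$ is similar to $\delta^2\Lambda^2B$, which is Hurwitz by (13). The matrix $M_1$ is similar to $-N\nabla^2f(m^*)$. The inertia theorem, with $R=-(\nabla^2f(m^*))^{-1}$, shows that $M_1$ is hyperbolic, and that it is Hurwitz exactly when $\nabla^2f(m^*)\succ0$. By Lemma 13 and Proposition 4(b), each of the finitely many other critical points is reached with probability zero. ∎

*Proof of Corollary 7.* Let $\mathcal K$ be the unit disc, and choose $R>1$ so that the corresponding $\Theta$ lies in the disc of radius $R$. For a large odd $l$, take
$$f(m)=\frac{1-(1-|m|^2/R^2)^l}{1-(1-1/R^2)^l}.$$
Then $\{f\le1\}=\mathcal K$, and the only critical point in $\mathcal K$ is the nondegenerate global minimum at $0$. Since $|m(\theta)|\le|\theta|$, we also have $f(m(\theta))\le1+\epsilon$ on $\Theta$. Theorem 6 gives both convergence claims.

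Proposition 4(b) is not needed when the critical point is unique. The rest of the proof uses only the weaker step size conditions.

Finally, $\bar\eta(\theta)\le1-2\epsilon$ implies $f(m)\le1-\epsilon$, which confines $m$ to a compact subset of the open disc. For small $\kappa$, the point $\bar m(\sigma(\theta))=m-\kappa B^{-1}\nabla f(m)$ then lies in $\mathcal K$, so $\sigma(\theta)\in S$. ∎

### 4.5 Characterization of the Stable Points

*Proof of Theorem 8.* **Necessity.** By (2) and Sylvester's determinant identity,
$$\det(-M_1)\det(-M_2)=\det\Gamma\,\det(-H).\tag{15}$$
At a stable point, both determinants on the left are positive, and so is $\det\Gamma$. Hence $\det(-H)>0$. Thus $H$ is nonsingular and has an even number of positive eigenvalues.

An eigenspace of $H$ of dimension greater than $k$ contains a nonzero vector of $\ker V$. This is an eigenvector of $M_2=H-UV$ with the same eigenvalue, which must therefore be negative.

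**Sufficiency.** Work in an orthonormal eigenbasis of $H$. Divide the indices of the positive eigenvalues into groups $I_1,\dots,I_k$, possibly empty, with distinct eigenvalues within each group. For numbers $\varrho_i>0$, expand
$$\prod_{l\in I_i}\frac{\zeta+\varrho_i}{\zeta-\lambda_l}=1+\sum_{l\in I_i}\frac{v_l}{\zeta-\lambda_l}.$$
Set $U_{li}=1$ and $V_{il}=v_l$ for $l\in I_i$, and set all other entries to zero. By the matrix determinant lemma, the block of $H-UV$ on $I_i$ has characteristic polynomial $(\zeta+\varrho_i)^{|I_i|}$. The negative eigenvalues of $H$ are unchanged, so $H-UV$ is Hurwitz.

The matrix $T=I+V(H-UV)^{-1}U$ is diagonal, with entries $t_i=\prod_{l\in I_i}(-\lambda_l/\varrho_i)$. An even number of them are negative. Choose the $\varrho_i$ to make the negative entries distinct, and pair those entries.

Define a block diagonal matrix $\Gamma'$ with entry $1$ at each positive $t_i$. At each pair $(t_i,t_j)$ use the block
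$$\begin{pmatrix}q&1\\q(3-q)-2&3-q\end{pmatrix},\qquad\text{with }q\text{ chosen so that }qt_i+(3-q)t_j>0.$$
This block has eigenvalues $1$ and $2$. Its product with $\operatorname{diag}(t_i,t_j)$ has positive trace and positive determinant. Hence $-\Gamma'T$ is Hurwitz, and $\Gamma'=R^{-1}\Gamma_0R$ for a real matrix $R$ and a diagonal $\Gamma_0$ with entries in $\{1,2\}$.

Apply Lemma 13 with $\varepsilon=1$, $\operatorname{diag}(\gamma_i)=\Gamma_0$ and
$$\eta_0=\tfrac12m^\top Hm,\qquad a_0=(UR^{-1})^\top m,\qquad\sigma_0=RVm.$$
Take any constraint sets with $0$ in their interiors. By Lemmas 5 and 12, the exact point at $\theta=0$ has Hessian $\delta^2H$, and
$$M_2=\delta^2(H-UV),\qquad M_1=-\Gamma_0RTR^{-1}=R(-\Gamma'T)R^{-1}.$$
Both matrices are Hurwitz. ∎

### 4.6 Bounds on the Curvature

We use the weak-type inequality for triangular truncation [6, 7]. If $\mathcal T(E)$ is the strictly lower triangular part of a complex square matrix $E$, then its $j$-th singular value is at most $C\|E\|_1/j$. Here $\|\cdot\|_1$ is the trace norm and $C$ is absolute. Our lower bound is a finite analogue of the Volterra operator, the classical extremal example in [7].

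*Proof of Theorem 9.* **Upper bound.** Write $\|v\|^2=\operatorname{Var}_D(v)$ and $\Phi=\Phi_{s^*}$. Let $e(\theta)=\Phi\,r(\theta,s^*)-J_\theta$ be the critic's error with the basis frozen, normalized so that $e(\theta^*)=0$. By (1), $\bar F^\theta(\theta,s^*)=\nabla\eta+\mathrm E_\theta[\psi\,e(x')]$. Therefore
$$E:=H-M_2=-\mathrm E[\psi\,\nabla e(x')^\top].$$
Since $\mathrm E\psi=0$, we may center $\nabla e$, and obtain
$$\|E\|_1\le B_\psi\Big(\sum_i\|\partial_ie\|^2\Big)^{1/2}.$$

Differentiating the TD equation $\Phi^\top D_\theta(I-P_\theta)e=0$ at $\theta^*$ gives $\Phi^\top D(I-P)\partial_ie=0$. As $\partial_ie+\partial_iJ$ lies in the range of $\Phi$,
$$\gamma\|\partial_ie\|^2\le-(\partial_iJ)^\top D(I-P)\partial_ie\le2\|\partial_iJ\|\,\|\partial_ie\|.$$
Differentiating the Bellman equation gives $(I-P)\partial_iJ=\mathrm E[\psi_iJ(x')|x]-\partial_i\eta$. Hence $\gamma\|\partial_iJ\|\le B_J(\mathrm E\psi_i^2)^{1/2}$. Together these bounds give
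$$\|E\|_1\le2B_\psi^2B_J/\gamma^2.$$

Pass to a unitary basis in which $M_2$ is upper triangular. Then $\mathcal T(H)=\mathcal T(E)$, and the diagonal of $M_2$ has negative real part. Thus
$$H\preceq\mathcal T(E)+\mathcal T(E)^*+\operatorname{Re}\operatorname{diag}E.$$
The $j$-th singular value of each term is at most $C\|E\|_1/j$. Weyl's inequalities give $\lambda_{3j-2}(H)\le3C\|E\|_1/j$, which proves the bound.

**Lower bound.** Write $K=K_\theta$. For $1\le l\le K$, put
$$\varphi_l=\frac{(2l-1)\pi}{2K},\qquad\chi_l=\frac{\cot\varphi_l}K,\qquad R_l=\frac1{K\sin\varphi_l}.$$
Since $\chi_l+\mathrm i/K=R_le^{\mathrm i\varphi_l}$, the $\chi_l$ are the roots of the monic polynomial
$$p(\zeta)=\tfrac12\big[(\zeta+\mathrm i/K)^K+(\zeta-\mathrm i/K)^K\big],$$
and $|p'(\chi_l)|=KR_l^{K-1}\sin\varphi_l=R_l^{K-2}$. Consequently
$$\frac{\zeta^K}{p(\zeta)}=1+\sum_l\frac{v_l}{\zeta-\chi_l},\qquad|v_l|=\frac{|\chi_l|^K}{R_l^{K-2}}\le R_l^2.$$
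The leading coefficients of $p$ give $\sum\chi_l^2=1-1/K$. Hence $\sum|v_l|\le\sum R_l^2=1$. Choose a column $U$ and a row $V$, both of norm at most one, with $U_lV_l=v_l$.

Let $\varrho=\chi_{K/2}/2>0$ and $H_0=\operatorname{diag}(\chi_l)-\varrho I$. By the matrix determinant lemma, the only eigenvalue of $H_0-UV$ is $-\varrho$. The matrix $H_0$ has operator norm at most one. It has $K/2$ positive and $K/2$ negative eigenvalues, and $K/2$ is even. For $j\le K/4$,
$$\lambda_j(H_0)\ge\frac{\chi_j}2\ge\frac{\cos(\pi/4)}{2K\varphi_j}\ge\frac1{9j}.$$

Take $k=1$ and $\gamma_1=1$ in Section 4.3. Let the action name the next state, and let the policy be the kernel (9) with
$$a=\tfrac14\tanh(U^\top\theta),\qquad\sigma=\tfrac14\tanh(V\theta),\qquad\eta=\frac{\theta^\top H_0\theta}{32(1+|\theta|^2)}.$$
Both means in (9) lie in $[-\frac12,\frac12]$, so every transition has probability at least $1/16$. Their gradients and Hessians have norms bounded by absolute constants. This bounds $\psi$ and $\nabla\psi$, and allows $\gamma=1/16$ and $B_J=5/4$.

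At $\theta=0$, we have $H=H_0/16$, and $M_2=(H_0-UV)/16$ is Hurwitz. The scalar $M_1$ is negative by (15). The point is therefore stable, and $\lambda_j(H)\ge1/(144j)$. ∎

## 5 A Four-State Example

The mechanism can be checked by hand. In Lemma 13 take $k=\gamma_1=\varepsilon=1$ and
$$\eta=\tfrac{\delta^2}2(m_1^2+2m_2^2),\qquad a=\delta(m_1+2m_2),\qquad\sigma=\delta(-4m_1+\tfrac92m_2).$$
The policy $\theta=0$ is the unique global minimizer of $\eta$. Nevertheless,
$$M_2=\delta^2\begin{pmatrix}5&-9/2\\8&-7\end{pmatrix}$$
has the double eigenvalue $-\delta^2$, and $M_1=-2$. The worst policy is stable, however large the constraint sets are.

With the basis frozen at a small $s$, the actor settles at $m_1=m_2=-2s/\delta$ and earns $\eta=6s^2$. The exact basis for that policy is $\sigma=-s$. The critic correctly moves $s$ toward this value, hence toward zero, and the actor follows. The actor's entire reward was due to the critic's error, and it disappears as the error is corrected.

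Two natural changes do not help. The Fisher information at $\theta=0$ is a multiple of the identity, so preconditioning by its inverse preserves stability. Also, when $K_s=1$, the basis rule enters (2) only through the scalar $\Gamma>0$. Any other smooth rule for $s$ that has the exact basis of each frozen policy as a linearly stable equilibrium leaves the minimum stable.

## 6 Discussion

We showed that convergence for every frozen basis, together with a critic that becomes exact, does not imply that an adaptive basis algorithm improves the policy. A slowly tuned basis can turn ascent into descent. Theorems 8 and 9 give the second-order guarantees that remain.

The results have limits. They concern ABTD, and we did not analyze the two Bellman error algorithms of [5]. The Gibbs instances have a small reward range relative to their noise, so they establish worst-case asymptotic behavior and do not indicate how often it arises in practice. The lower bound in Theorem 9 uses a smooth policy that is not Gibbs. Proposition 4 does not cover non-hyperbolic points.

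For algorithm design, Lemma 5 gives a simple remedy. If the basis is updated faster than the actor, an exact point is stable precisely when it is a nondegenerate local maximum.
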